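# Sharp ANOVA Truncation Errors for Functions of Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case error of truncating the ANOVA decomposition at order $q$ in the Sobolev space $H^s_{\rm mix}(\mathbb R^d)$. The result holds for all $d$ and $q$, all $s>\frac12$ and all non-degenerate product measures, and the constants depend on none of these. The error is expressed through the largest eigenvalues of univariate integral operators.

For identically distributed variables we also find exactly which geometric bounds are valid. This sharpens and corrects the truncation theorem of Potts and Weidensager. Their bound is too large by an exponential factor in $d$ when $q$ is fixed, and it can fail when $q$ is close to $d$.

## 1 Introduction

Many methods for high-dimensional approximation replace a function by a sum of terms that each depend on few variables. Examples are ANOVA approximation on the torus [10] and ANOVA-boosted random Fourier features [11]. However many samples or features such a method uses, the discarded interactions limit its accuracy.

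Let the input be distributed according to a product measure $\mu$, and let $f=\sum_{u\subseteq[d]}f_u$ be the ANOVA decomposition. The truncation $\mathcal T_qf=\sum_{|u|\le q}f_u$ is the best approximation of $f$ in $L_2(\mu)$ by sums of functions of at most $q$ variables. We study

$$\Delta_{d,q}:=\sup\big\{\|f-\mathcal T_qf\|^2_{L_2(\mu)}\;:\;\|f\|_{H^s_{\rm mix}(\mathbb R^d)}\le1\big\}.$$

For symmetric marginals with positive Fourier transform, or under a pointwise condition on the $\hat\mu_i$, Potts and Weidensager [11, Theorem 2.7] state that

$$\Delta_{d,q}\le \frac{c_{\mu,s}^q}{(2\pi)^{2d}}\|\hat\mu\|_{L_1(\mathbb R^d)},\qquad c_{\mu,s}=\max_{i\in[d]}\max_{\omega\in\mathbb R}\frac{1-\hat\mu_i(-\omega)}{(1+\omega^2)^s}.\tag{1.1}$$

This estimate supplies the truncation term in their generalization bound. No lower bound accompanies it, and it is void when $\hat\mu\notin L_1$, as for the uniform distribution.

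The difficulty is that the ANOVA terms are not orthogonal in $H^s_{\rm mix}(\mathbb R^d)$. In general they do not even belong to this space. The worst case therefore cannot be found by treating one term at a time.

Section 2 introduces the univariate operators and states the results, and Section 3 proves them. Section 4 derives explicit bounds and compares them with (1.1). The appendix contains the probabilistic tools.

#### Main contributions

- Theorem 2.3 gives $\Delta_{d,q}$ up to absolute constants. The marginals may differ from one another and need no density, symmetry or moments.
- Theorem 2.4 gives a simpler upper bound with constant $1$, which is sharp up to a factor of order $\sqrt{q+1}$. For identical marginals it also identifies the missing factor.
- For identical marginals, Corollary 4.1 characterizes all valid bounds of the form $Cc^q\rho^d$.
- Examples 4.2 and 4.3 show that (1.1) has the wrong exponential order in $d$ for fixed $q$, and that it is false as stated for large $q$. Our proofs do not use it.

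#### Related work

- The closest result is (1.1). We know of no later improvement and no matching lower bound.
- Truncation errors are estimated in [10] for periodic spaces and in [8] for weighted spaces on the cube. The norms used there split along the ANOVA terms, as do those in the recent paper [14].
- In [6, 12], truncations are analysed through weighted norms built from the anchored or the ANOVA decomposition. We work with the given Sobolev norm itself.
- Our tools are classical. Exponential tilting is Chernoff's method [3], and the square-root correction is modelled on the theorem of Bahadur and Rao [1]. We also use the Cotlar–Stein lemma [15], properties of real-rooted polynomials [9] and the Hermite–Biehler argument. The factorization in Lemma 3.1 is an instance of the complete positivity of matrices whose graph is a tree [2].

#### Definitions and notation

Throughout, $[d]=\{1,\dots,d\}$, $s>\frac12$ and $0\le q<d$, and we put $k:=q+1$. The measure $\mu=\mu_1\otimes\dots\otimes\mu_d$ is a product of Borel probability measures on $\mathbb R$, none of which is a point mass. As in [11],

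$$\hat f(\omega)=\int_{\mathbb R^d} f(x)e^{-\mathrm i\langle\omega,x\rangle}dx,\qquad \|f\|_{H^s_{\rm mix}}^2=\int_{\mathbb R^d}|\hat f(\omega)|^2\prod_{i=1}^d(1+\omega_i^2)^s\,d\omega .$$

We write $A\lesssim B$ if $A\le CB$ with an **absolute** constant $C$, and $A\asymp B$ if also $B\lesssim A$. For $t\ge1$ we set $\tau=\tau(t):=1-1/t$. A **Bernoulli sum** is a finite sum of independent $\{0,1\}$-valued random variables.

## 2 The truncation error for independent input variables

The space $H^s_{\rm mix}(\mathbb R^d)$ is the $d$-fold tensor power of $H^s(\mathbb R)$, whose reproducing kernel is $\kappa(x-y)$ with

$$\kappa(x)=\frac1{(2\pi)^2}\int_{\mathbb R}\frac{e^{\mathrm i\omega x}}{(1+\omega^2)^s}\,d\omega .$$

Let $J_i\colon H^s(\mathbb R)\to L_2(\mu_i)$ be the embedding. Then $K_i:=J_iJ_i^*$ is the integral operator on $L_2(\mu_i)$ with kernel $\kappa(x-y)$. It is positive semidefinite and has trace $\kappa(0)$.

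Let $P_i$ be the orthogonal projection onto the constants, and let $Q_i=I-P_i$. The ANOVA terms are $f_u=\Pi_uf$, where $\Pi_u$ has the tensor factor $Q_i$ for $i\in u$ and $P_i$ otherwise. With $K=\bigotimes_iK_i$ and $\Pi=\sum_{|u|\ge k}\Pi_u$ we have

$$\Delta_{d,q}=\Big\|\Pi\bigotimes\nolimits_iJ_i\Big\|^2=\|\Pi K\Pi\|.\tag{2.1}$$

We also need

$$a_i:=\langle K_i1,1\rangle=\frac1{(2\pi)^2}\int_{\mathbb R}\frac{|\hat\mu_i(\omega)|^2}{(1+\omega^2)^s}\,d\omega,\qquad b_i:=\|Q_iK_iQ_i\|>0 .$$

**Definition 2.1.** For $t\ge1$ and $0\le\theta\le1$ let

$$K_i(t,\theta):=P_iK_iP_i+t\,Q_iK_iQ_i+e^{-\theta^2}\sqrt t\,(P_iK_iQ_i+Q_iK_iP_i).$$

Let $\lambda_i(t,\theta)$ be its largest eigenvalue, and set

$$\Phi(t,\theta):=t^{-(q+1)}\prod_{i=1}^d\lambda_i(t,\theta).$$

With $D_i=P_i+\sqrt t\,Q_i$ we have $K_i(t,0)=D_iK_iD_i$. The operator $K_i(t,\theta)$ is a convex combination of $K_i(t,0)$ and its block diagonal part, so it is positive semidefinite. For $\theta=0$ we abbreviate

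$$\lambda_i(t):=\lambda_i(t,0)=\|D_iJ_i\|^2=\max_{\|g\|_{H^s}\le1}\Big(\Big|\int g\,d\mu_i\Big|^2+t\operatorname{Var}_{\mu_i}g\Big).\tag{2.2}$$

For $K(t,\theta):=\bigotimes_iK_i(t,\theta)$, the definition gives

$$\Pi_uK(t,\theta)\Pi_{u'}=t^{(|u|+|u'|)/2}\,e^{-\theta^2|u\triangle u'|}\;\Pi_uK\Pi_{u'}.\tag{2.3}$$

Thus $t$ favours terms of high order, while $\theta$ damps the coupling between different terms.

**Lemma 2.2.** *We have $\Delta_{d,q}\le\Lambda_{d,q}:=\inf_{t\ge1}\Phi(t,0)$.*

*Proof.* For $t\ge1$,

$$\|f-\mathcal T_qf\|^2_{L_2(\mu)}\le t^{-k}\sum_ut^{|u|}\|f_u\|_{L_2(\mu)}^2=t^{-k}\Big\|\Big(\bigotimes\nolimits_iD_iJ_i\Big)f\Big\|^2\le\Phi(t,0)\|f\|^2_{H^s_{\rm mix}}.\qquad\square$$

The following theorem is our main result.

**Theorem 2.3.** *For all $d$, $q$, $s$ and $\mu$ as above,*

$$\Delta_{d,q}\;\asymp\;\Psi_{d,q}:=\sup_{0<\theta\le1}\ \inf_{t\ge1}\ \frac{\theta}{\theta+1-1/t}\;t^{-(q+1)}\prod_{i=1}^d\lambda_i(t,\theta).$$

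The parameter $\theta$ can be removed at a small cost. For identical marginals it can be removed at no cost, and in that case we drop the index $i$.

**Theorem 2.4.**

*(i) For every $\mu$,*

$$\frac{\Lambda_{d,q}}{\sqrt{\min\{q+1,\,d-q\}}}\lesssim\Delta_{d,q}\le\Lambda_{d,q},$$

*and $\Delta_{d,d-1}=\Lambda_{d,d-1}=\prod_ib_i$.*

*(ii) Let $\mu_1=\dots=\mu_d$ and $q+1<d$. If $t$ minimizes $t^{-(q+1)}\lambda(t)^d$ on $[1,\infty)$, then*

$$\Delta_{d,q}\asymp\frac{t^{-(q+1)}\lambda(t)^d}{1+(1-1/t)\sqrt V},\qquad V:=(d-q-1)\Big(1-\frac a{\lambda(t)}\Big).$$

**Remark 2.5.** The proofs use only that each $K_i$ is compact and positive semidefinite with $b_i>0$. Both theorems therefore hold for every tensor product of Hilbert spaces that embed compactly into the $L_2(\mu_i)$ and contain a function of positive variance. This covers product weights, anisotropic smoothness and the Gaussian kernel.

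## 3 Theoretical analysis

The argument has three parts.

- For the upper bound, we split $\Pi K\Pi$ according to the size of $|u\triangle u'|$. Each piece is controlled by one value of $\theta$, and the pieces are almost orthogonal.
- For the lower bound, we test $\Pi K\Pi$ with a function built from univariate eigenfunctions.
- For identical marginals, we evaluate the supremum over $\theta$.

### 3.1 The upper bound

Choose an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $L_2(\mu_i)$ in which the $e_j$, $j\ge1$, are eigenfunctions of $Q_iK_iQ_i$. Choose their phases so that $\langle K_ie_0,e_j\rangle\ge0$. In this basis $K_i(t,\theta)$ has nonnegative entries, and its off-diagonal entries lie in row and column $0$.

We keep only finitely many basis functions in each variable. The resulting compression of $K_i(t,\theta)$ has norm at most $\lambda_i(t,\theta)$, and the norms of the compressions of $\Pi K\Pi$ tend to $\Delta_{d,q}$. It therefore suffices to bound the compressions uniformly. In this subsection all operators are finite matrices, indexed by multi-indices $\xi$. We put

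$$S(\xi)=|\operatorname{supp}\xi|,\qquad N(\xi,\xi')=|\operatorname{supp}\xi\,\triangle\,\operatorname{supp}\xi'|.$$

**Lemma 3.1.** *Fix $t$ and $\theta$. There are a symmetric nonnegative matrix $W$, a strictly positive unit vector $\psi$, and random multi-indices $X,X'$ with*

$$\mathbb P(X=\xi,X'=\xi')=\psi(\xi)W(\xi,\xi')\psi(\xi'),$$

*such that:*

1. *$K(t,\theta)\le W\prod_i\lambda_i(t,\theta)$ entrywise.*
2. *The pairs $(X_i,X_i')$ are independent, and $\mathbb P(X=\xi)=\psi(\xi)^2$.*
3. *There is a random variable $Y$ such that, given $Y$, all $2d$ coordinates are independent and $X_i$ has the same law as $X_i'$.*

*Proof.* Split $K_i(t,\theta)/\lambda_i(t,\theta)$ into irreducible diagonal blocks. By the Perron–Frobenius theorem, each block has a strictly positive eigenvector with eigenvalue at most $1$. Add a nonnegative multiple of the identity to each block so that this eigenvalue becomes $1$. This gives a positive semidefinite matrix $W_i$ and a strictly positive unit vector $\psi_i$ with $W_i\psi_i=\psi_i$. Their tensor products $W$ and $\psi$ satisfy 1 and 2.

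For $j\ge1$ with $W_i(j,j)>0$ put

$$w_j=\frac{W_i(0,j)e_0+W_i(j,j)e_j}{\sqrt{W_i(j,j)}}.$$

If $W_i(j,j)=0$, then row $j$ vanishes. Hence $W_i-\sum_jw_jw_j^\top$ is a multiple of $e_0e_0^\top$. The multiple is a Schur complement of $W_i$, so it is nonnegative.

Thus $W_i$ is a sum of matrices $ww^\top$ with $w\ge0$. Consequently the law of $(X_i,X_i')$ is a mixture of laws of the form $\nu\otimes\nu$. Let $Y$ collect the $d$ independent mixing variables. $\square$

Let $I_0=[0,4)$, let $I_\ell=[4^\ell,4^{\ell+1})$ for $\ell\ge1$, and put $\theta_\ell=2^{-\ell}$. Let $W^{(\ell)}$ be the matrix with entries $W(\xi,\xi')\mathbf 1\{N(\xi,\xi')\in I_\ell\}$. Let $H$ be the diagonal matrix with entries

$$h(\xi)=t^{-(S(\xi)-k)/2}\,\mathbf 1\{S(\xi)\ge k\}\in[0,1].$$

**Lemma 3.2.** *We have*

$$\|HW^{(\ell)}H\|\lesssim\frac{\theta_\ell}{\theta_\ell+\tau},\qquad\text{and}\qquad\|W^{(j)}W^{(\ell)}\|\le0.9^{\,4^\ell}\quad\text{for }j\le\ell-2 .$$

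*Proof.* Write $L=4^\ell$ and $N=N(X,X')$. Every nonnegative unit vector has the form $g\psi$ with $g\ge0$ and $\mathbb Eg(X)^2=1$. Conditioning on $Y$ and applying the Cauchy–Schwarz inequality gives

$$\langle HW^{(\ell)}Hg\psi,g\psi\rangle=\mathbb E\big[(gh)(X)\,(gh)(X')\,\mathbf 1\{N\in I_\ell\}\big]\le\mathbb E\big[\mathbb E[g(X)^2\mid Y]\,\Gamma\big],$$

where

$$\Gamma=\min\big\{\mathbb E[h(X)^2\mid Y],\ \mathbb P(N\in I_\ell\mid Y)^{1/2}\big\}\le1.$$

It remains to show that $\Gamma\lesssim\theta_\ell/\tau$ when $\tau>\theta_\ell$. In that case $\ell\ge1$.

Given $Y$, both $S(X)$ and $N$ are Bernoulli sums. If $\sigma_Y^2$ is the conditional variance of $S(X)$, then $\mathbb E[N\mid Y]=2\sigma_Y^2$. If $\sigma_Y^2\ge L/4$, Lemma A.1(i) yields

$$\mathbb E[h(X)^2\mid Y]\lesssim\frac1{\sigma_Y}\sum_{r\ge0}t^{-r}\le\frac{2\theta_\ell}\tau .$$

Otherwise the conditional mean and variance of $N$ are at most $L/2$. Chebyshev's inequality then gives $\mathbb P(N\ge L\mid Y)\le2/L$, so $\Gamma\le\sqrt2\,\theta_\ell$. This proves the first bound.

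For the second bound, note that

$$(W^{(j)}g\psi)(\xi)=\psi(\xi)\,\mathbb E[g(X')\mathbf 1\{N\in I_j\}\mid X=\xi].$$

We estimate $\langle W^{(j)}g\psi,W^{(\ell)}g'\psi\rangle$ by the Cauchy–Schwarz inequality, first conditionally on $X$ and then in $X$. This gives

$$\|W^{(j)}W^{(\ell)}\|^2\le\max_\xi\ \mathbb P(N\le L/4\mid X=\xi)\;\mathbb P(N\ge L\mid X=\xi).$$

Given $X=\xi$, the variable $N$ is a Bernoulli sum with some mean $n$. Markov's inequality for $2^{-N}$ and $(3/2)^N$ bounds the two probabilities by $2^{L/4}e^{-n/2}$ and $(2/3)^Le^{n/2}$. Their product is at most $0.81^L$. $\square$

**Lemma 3.3.** *We have $\Delta_{d,q}\lesssim\Psi_{d,q}$.*

*Proof.* Write $\Pi K\Pi=\sum_\ell A_\ell$, where $A_\ell$ keeps the entries with $N\in I_\ell$. Fix $\ell$ and $t\ge1$, and take $W$ from Lemma 3.1 for $(t,\theta_\ell)$. For $j\le\ell$ and $N\in I_j$ we have $\theta_\ell^2N\le4$. So (2.3) gives

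$$0\le A_j\le e^4\,\Phi(t,\theta_\ell)\,HW^{(j)}H\qquad\text{entrywise.}$$

The norm is monotone on matrices with nonnegative entries, and $h\le1$. Lemma 3.2 and the inequality $\theta_\ell+\tau\le2$ therefore yield

$$\|A_\ell\|\lesssim\frac{\theta_\ell\,\Phi(t,\theta_\ell)}{\theta_\ell+\tau},\qquad\|A_jA_\ell\|^{1/2}\lesssim2^\ell\,0.95^{4^\ell}\,\frac{\theta_\ell\,\Phi(t,\theta_\ell)}{\theta_\ell+\tau}\quad(j\le\ell-2).$$

The left-hand sides do not depend on $t$. Taking the infimum over $t$, we may replace the fraction by $\Psi_{d,q}$ in both bounds. The Cotlar–Stein lemma (Theorem A.3) now gives

$$\|\Pi K\Pi\|\lesssim\Big(3+\sum_{\ell\ge2}\ell\,2^\ell\,0.95^{4^\ell}\Big)\Psi_{d,q}\lesssim\Psi_{d,q}.\qquad\square$$

### 3.2 The lower bound

We return to the uncompressed operators. Let $k<d$ and $\theta\in[0,1]$. Since $\Phi(t,\theta)\ge t^{d-k}\prod_ib_i$, the function $\Phi(\cdot,\theta)$ attains its minimum on $[1,\infty)$. Fix any minimizer $t$.

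**Lemma 3.4.** *There are unit eigenfunctions $\psi_i$ of $K_i(t,\theta)$ for the eigenvalue $\lambda_i(t,\theta)$ such that the numbers $p_i=\|Q_i\psi_i\|^2$ satisfy $\sum_ip_i\ge k$, with equality if $t>1$.*

*Proof.* The analytic family $y\mapsto K_i(te^y,\theta)$ has the derivative $\frac12(Q_iK_i(t,\theta)+K_i(t,\theta)Q_i)$ at $y=0$. Its largest eigenvalue is isolated and has finite multiplicity.

By first-order perturbation theory [7], the right and left derivatives of $\log\lambda_i(te^y,\theta)$ at $0$ are the maximum and the minimum of $\|Q_i\psi\|^2$ over the unit sphere of the eigenspace. Since $t$ is a minimizer, the maxima sum to at least $k$. If $t>1$, the minima sum to at most $k$. Complex unit spheres are connected, so every intermediate value is attained. $\square$

Put $M_i=K_i(t,\theta)/\lambda_i(t,\theta)$ and let $\pi_i$ be the Gram matrix of $P_i\psi_i$ and $Q_i\psi_i$ with respect to $M_i$. Since $M_i\psi_i=\psi_i$,

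$$\pi_i=\begin{pmatrix}1-p_i-v_i&v_i\\v_i&p_i-v_i\end{pmatrix},\qquad v_i=p_i-\langle M_iQ_i\psi_i,Q_i\psi_i\rangle .$$

From $0\le M_i\le I$ we get $v_i\ge0$ and that $\pi_i$ is positive semidefinite. Hence

$$0\le v_i\le p_i(1-p_i).\tag{3.1}$$

In particular, $\pi_i$ is a probability distribution on $\{0,1\}^2$. Let $(\varepsilon_i,\varepsilon_i')$ be independent pairs with laws $\pi_i$, and define

$$S=\sum_i\varepsilon_i,\quad S'=\sum_i\varepsilon'_i,\quad Z=S+S',\quad N=\sum_i|\varepsilon_i-\varepsilon_i'|,\quad\sigma^2=\sum_ip_i(1-p_i).$$

**Lemma 3.5.** *If $t=1$, then $\Delta_{d,q}\gtrsim\Phi(t,\theta)$. If $t>1$, then*

$$\Delta_{d,q}\gtrsim\Phi(t,\theta)\max\Big\{\frac1{1+\tau\sigma},\ \frac\theta{\theta+\tau}\Big\}.$$

*Proof.* Let $G(j)=t^{k-j}\mathbf 1\{j\ge k\}$. We test (2.1) with the function $\sum_uG(|u|)^{1/2}\,\Pi_u\bigotimes_i\psi_i$. By (2.3),

$$\Delta_{d,q}\ge\Phi(t,\theta)\,\frac{\mathbb E[G(S)G(S')e^{\theta^2N}]}{\mathbb EG(S)}.\tag{3.2}$$

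The matrix $\bigotimes_i\pi_i$ is positive semidefinite. The Cauchy–Schwarz inequality for its quadratic form gives $\mathbb E[G(S)G(S')]\ge(\mathbb EG(S))^2$. So the quotient in (3.2) is at least $\mathbb EG(S)$.

If $\mathbb ES=k$, Lemma A.1(ii) and the inequality $t^{-r}\ge1-r\tau$ show that

$$\mathbb EG(S)\gtrsim\frac1{1+\sigma}\sum_{0\le r\le c_0\sigma}t^{-r}\gtrsim\frac1{1+\tau\sigma}.$$

For $t=1$ we may have $\mathbb ES>k$. Decreasing the $p_i$ until their sum is $k$ can only decrease $\mathbb P(S\ge k)$, so this probability is still $\gtrsim1$. This proves the claim for $t=1$ and the first bound for $t>1$.

The first bound implies the second when $\tau\sigma\le3\sigma_0$, with $\sigma_0$ from Lemma A.1. Assume therefore that $\tau\sigma>3\sigma_0$. Lemma A.1(i) gives

$$\mathbb EG(S)\lesssim\frac1{\tau\sigma}.\tag{3.3}$$

To bound the numerator in (3.2), condition on all the sums $\varepsilon_i+\varepsilon_i'$. This fixes $Z$ and $N$, and $S-S'$ becomes a sum of $N$ independent symmetric signs.

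Suppose that $Z=2k+2r$ with an integer $r\ge0$. Then $N$ is even. Moreover, $|S-S'|\le2r$ implies $S,S'\ge k$, and hence $G(S)G(S')=t^{-2r}$. By Lemma A.1(ii) for the binomial distribution, the conditional probability of $|S-S'|\le2r$ is

$$\gtrsim\min\Big\{1,\frac{r+1}{1+\sqrt N}\Big\}.$$

We also have $e^{\theta^2N}\ge\max\{1,\frac\theta2(1+\sqrt N)\}$. The factor $e^{\theta^2N}$ thus removes the dependence on $N$, and

$$\mathbb E[G(S)G(S')e^{\theta^2N}]\gtrsim\sum_{r\ge0}t^{-2r}\min\{1,(r+1)\theta\}\,\mathbb P(Z=2k+2r).$$

For $r\le c_0/(4\tau)$ we have $t^{-2r}\ge\frac12$ and $r\le c_0\sigma/3$. Lemma A.2 then gives $\mathbb P(Z=2k+2r)\gtrsim1/\sigma$. There are $w\ge c_0/(4\tau)$ such values of $r$, and

$$\sum_{r=0}^{w-1}\min\{1,(r+1)\theta\}\ge\frac w2\min\{1,w\theta\}.$$

So the numerator is $\gtrsim(\tau\sigma)^{-1}\min\{1,\theta/\tau\}$. Together with (3.3), this proves the second bound. $\square$

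### 3.3 Proofs of the theorems

*Proof of Theorem 2.3.* Lemma 3.3 is the upper bound. For $k<d$, Lemma 3.5 provides for every $\theta\in(0,1]$ a value of $t$ with $\frac\theta{\theta+\tau}\Phi(t,\theta)\lesssim\Delta_{d,q}$. Hence $\Psi_{d,q}\lesssim\Delta_{d,q}$.

For $k=d$, (2.1) gives $\Delta_{d,q}=\prod_ib_i$. This is the limit of $\Phi(t,\theta)$ as $t\to\infty$, so $\Psi_{d,q}\le\Delta_{d,q}$. $\square$

*Proof of Theorem 2.4.* (i) The case $k=d$ follows from the limit just mentioned and Lemma 2.2. For $k<d$, apply Lemma 3.5 with $\theta=0$. If $t>1$, then $\sum_ip_i=k$, and so $\sigma^2\le\min\{k,d-k\}$.

(ii) Write $\Lambda=\Lambda_{d,q}$ and $\lambda=\lambda(t)$. If $t=1$, the claim follows from Lemmas 2.2 and 3.5. Let $t>1$.

*Upper bound.* In view of Lemma 2.2 and Theorem 2.3, it suffices to show that $\Psi_{d,q}\le2\Lambda/(\tau\sqrt V)$ when $V>0$. Fix $\theta\in(0,1]$ and set

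$$\eta=e^{-\theta^2},\qquad\zeta=\max\big\{1-(1-\eta^2)(1-a/\lambda),\ t^{-1/2}\big\},\qquad B=\eta P_1+\sqrt\zeta\,Q_1 .$$

Comparing blocks and using $P_1K_1P_1=aP_1$, we find

$$\zeta\lambda I-K_1(\zeta t,\theta)=B\big(\lambda I-K_1(t,0)\big)B+\big(\zeta\lambda-a-\eta^2(\lambda-a)\big)P_1\ \ge\ 0 .$$

Thus $\lambda_1(\zeta t,\theta)\le\zeta\lambda$. Since $1-\eta^2\ge\theta^2/2$ and $1/t\le e^{-\tau}$,

$$\Phi(\zeta t,\theta)\le\zeta^{d-k}\Lambda\le\Lambda\max\{e^{-\theta^2V/2},\,e^{-\tau(d-k)/2}\}.$$

Also $\zeta t\ge\sqrt t$, so $\tau(\zeta t)\ge\tau/2$. The infimum in the definition of $\Psi_{d,q}$ is therefore at most

$$\Lambda\max\Big\{\frac{2\theta}\tau e^{-\theta^2V/2},\ e^{-\tau(d-k)/2}\Big\}\le\frac{2\Lambda}{\tau\sqrt V},$$

where we used $\sqrt V\le d-k$.

*Lower bound.* Take the eigenfunctions and random variables of Section 3.2 for the parameters $(t,0)$. The upper left entry of $\pi_i$ is $(1-p_i)a/\lambda$, so $v_i=(1-p_i)(1-a/\lambda)$. Together with (3.1), this gives

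$$\mathbb EN=2V,\qquad\mathbb EZ=2k,\qquad\operatorname{Var}Z=4\sigma^2-2V\ge2V.$$

Put $\theta=(1+V)^{-1/2}$ and let $t'=te^y\ge1$. Testing $K(t',\theta)$ with $\bigotimes_i\psi_i$ and using (2.3) yields

$$\Phi(t',\theta)\ge\Lambda\,\mathbb E\exp\big(y(Z-2k)/2-\theta^2N\big).\tag{3.4}$$

By Jensen's inequality, the right-hand side is at least $e^{-2}\Lambda$. If $V$ is at most an absolute constant $V_0$, this already gives $\Psi_{d,q}\gtrsim\Lambda$.

Choose $V_0\ge1$ so large that, for $V>V_0$, the Berry–Esseen theorem gives $\mathbb P(Z-2k\ge1/\theta)\ge\frac1{10}$. This is possible because the summands of $Z$ are bounded and $\operatorname{Var}Z\ge\theta^{-2}$. By Markov's inequality, $\mathbb P(\theta^2N>40)\le\frac1{20}$. Hence, for every $t'\ge1$, (3.4) gives

$$\Phi(t',\theta)\gtrsim\Lambda\,(1+y_+/\theta),\qquad y_+=\max\{y,0\}.$$

Finally, $\theta+\tau(t')\le\theta+\tau+y_+\le(\theta+\tau)(1+y_+/\theta)$. Therefore

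$$\Psi_{d,q}\gtrsim\frac{\theta\Lambda}{\theta+\tau}\gtrsim\frac\Lambda{1+\tau\sqrt V},$$

and Theorem 2.3 applies. $\square$

## 4 Explicit bounds and examples

In this section all marginals equal $\mu_1$. Then (1.1) reads

$$\Delta_{d,q}\le c_{\mu,s}^q\,\rho_0^d,\qquad\rho_0=(2\pi)^{-2}\|\hat\mu_1\|_{L_1(\mathbb R)}.$$

One univariate inequality decides whether a bound of this shape holds.

**Corollary 4.1.** *Let $0<c\le1$ and $\rho>0$. There is a constant $C$ with $\Delta_{d,q}\le Cc^q\rho^d$ for all $0\le q<d$ if and only if $\lambda(1/c)\le\rho$. In that case one can take $C=c$.*

*Proof.* Sufficiency is Lemma 2.2. Conversely, let $t=1/c$, let $g$ attain the maximum in (2.2), and put $f=g^{\otimes d}$. Then

$$\lambda(t)^d=\sum_ut^{|u|}\|f_u\|^2_{L_2(\mu)}\le a^d+\sum_{j=1}^dt^j\Delta_{d,j-1}\le a^d+Ctd\rho^d .$$

By (2.1) we also have $ba^{d-1}\le\Delta_{d,0}\le C\rho^d$, so $a\le\rho$. Taking $d$-th roots and letting $d\to\infty$ gives $\lambda(t)\le\rho$. $\square$

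**Example 4.2 (small orders).** Suppose that $\rho_0<\infty$. Then $\mu_1$ has a density bounded by $2\pi\rho_0$. A maximizer $g$ in (2.2) for $t=1$ satisfies

$$\lambda(1)=\|g\|_{L_2(\mu_1)}^2\le\rho_0\int_{\mathbb R}|\hat g(\omega)|^2d\omega<\rho_0 .$$

Since $\Delta_{d,q}\le\lambda(1)^d$, the right-hand side of (1.1) is too large by a factor of at least $c_{\mu,s}^q(\rho_0/\lambda(1))^d$. For fixed $q$, this grows exponentially in $d$.

Suppose now that $\mu_1$ has unbounded support. Since $g$ is continuous and vanishes at infinity, $p:=\operatorname{Var}_{\mu_1}g/\lambda(1)$ is positive. By (2.2),

$$\lambda(t)\ge\lambda(1)(1-p+pt)\ge\lambda(1)t^p.$$

So $t=1$ is a minimizer in Theorem 2.4(ii) whenever $q+1<pd$, and

$$\Delta_{d,q}\asymp\lambda(1)^d\qquad\text{for }q+1<pd .$$

Here $\lambda(1)^d$ is the worst-case squared error of the zero approximation. In the worst case, truncation thus gains at most a constant factor until $q$ is proportional to $d$.

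**Example 4.3 (failure of (1.1) for large orders).** Let $\mu_1$ be the standard Gaussian measure and $s=1$. Then $\rho_0=(2\pi)^{-3/2}$. The odd function $g(x)=xe^{-x^2/2}$ satisfies

$$\|g\|^2_{L_2(\mu_1)}=3^{-3/2},\qquad\|g\|_{H^1}^2=2\pi\cdot\tfrac54\sqrt\pi.$$

Hence

$$b\ge\frac{4\sqrt2}{15\sqrt3}\,\rho_0>0.2177\,\rho_0 .$$

On the other hand, $c_{\mu,1}=\max_{x\ge0}\frac{1-e^{-x/2}}{1+x}=\frac1{3+x_*}$, where $x_*>0$ solves $2e^{x/2}=3+x$. From $2e^{0.85}<4.7$ we get $x_*>1.7$, and so $c_{\mu,1}<1/4.7$. Since $\Delta_{d,d-1}=b^d$,

$$\frac{\Delta_{d,d-1}}{c_{\mu,1}^{d-1}\rho_0^d}>\frac{1.023^d}{4.7}.$$

This exceeds $1$ for $d\ge70$ and is unbounded. So (1.1) fails even with an additional constant factor.

A second expression for $c_{\mu,s}$, given in [11] for differentiable $\hat\mu_i$, has the larger value $\frac12$ here. The next example shows that the bound does hold with that value.

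**Example 4.4 (admissible constants).** Let $s\ge1$. Suppose that $\mu_1$ has a density bounded by $m$ and satisfies the Poincaré inequality $\operatorname{Var}_{\mu_1}g\le\alpha\int|g'|^2d\mu_1$. From $1+s\omega^2\le(1+\omega^2)^s$ and (2.2) we get $\lambda(1+s/\alpha)\le m/(2\pi)$. Hence

$$\Delta_{d,q}\le\Big(\frac\alpha{\alpha+s}\Big)^{q+1}\Big(\frac m{2\pi}\Big)^d .$$

This covers the standard Gaussian measure, with $\alpha=1$. It also covers the uniform measure on an interval of length $l$, with $\alpha=l^2/\pi^2$, for which (1.1) is void.

For large $s$ it is better to bound $\lambda(t)$ by the trace $a+t(\kappa(0)-a)$. If $s>\frac32$ and $\mu_1$ has variance $\gamma^2$, then $1-|\hat\mu_1(\omega)|^2\le\gamma^2\omega^2$ gives

$$\lambda(t)\le\kappa(0)\Big(1+\frac{(t-1)\gamma^2}{2s-3}\Big).$$

For the standard Gaussian measure, log-convexity of the Gamma function gives

$$\frac{\kappa(0)}{\rho_0}=\frac{\Gamma(s-\frac12)}{\sqrt2\,\Gamma(s)}\le\frac1{\sqrt{2s-2}}.$$

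Therefore

$$\Delta_{d,q}\le\big(1+(2s-3)(\sqrt{2s-2}-1)\big)^{-(q+1)}\rho_0^d .$$

The base of this bound is of order $s^{-3/2}$. In contrast, the choice $\omega^2=1/s$ shows that $c_{\mu,s}\ge\frac1{e(2s+1)}$.

### Conclusion and outlook

The worst-case ANOVA truncation error in $H^s_{\rm mix}(\mathbb R^d)$ is determined, up to absolute constants, by univariate eigenvalue problems. This gives the order of the first term in the error splitting of [11, Section 6] when all terms up to order $q$ are retained. We have not optimized the constants. Dependent input variables and index sets other than $\{u:|u|\le q\}$ remain open.

## A Proofs and known inequalities

### A.1 Bernoulli sums

We use three known facts, all of which are collected in [9].

- **(B1)** A probability generating polynomial with only real zeros is that of a Bernoulli sum.
- **(B2)** If the mean of a Bernoulli sum is an integer, then it is a mode [4].
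- **(B3)** A Bernoulli sum $R$ with variance $\sigma^2>0$ satisfies the local limit estimate
$$\Big|\sigma\,\mathbb P(R=j)-\varphi\Big(\frac{j-\mathbb ER}\sigma\Big)\Big|\le\frac{C_0}\sigma\qquad(j\in\mathbb Z).$$
Here $\varphi$ is the standard normal density and $C_0$ is absolute.

**Lemma A.1.** *There is an absolute constant $\sigma_0\ge1$ such that, with $c_0=1/\sigma_0$, the following holds for every Bernoulli sum $R$ with variance $\sigma^2$.*

*(i) $\mathbb P(R=j)\lesssim1/(1+\sigma)$ for all $j$.*

*(ii) Let $n\in\mathbb Z$. Assume either that $\mathbb ER=n$, or that $|\mathbb ER-n|\le1$ and $\sigma\ge\sigma_0$. Then $\mathbb P(R=n+r)\gtrsim1/(1+\sigma)$ for all integers $0\le r\le c_0\sigma$.*

*Proof.* Put $\sigma_0=\max\{1,2C_0/\varphi(2)\}$. For $\sigma\ge\sigma_0$, both claims follow from (B3), since in (ii) we have $|n+r-\mathbb ER|\le2\sigma$.

For $\sigma<\sigma_0$, claim (i) is trivial and claim (ii) concerns only $r=0$. By Chebyshev's inequality, the at most $4\sigma_0+1$ integers within distance $2\sigma_0$ of $n$ carry mass at least $\frac34$. By (B2), $n$ is the most likely of them. $\square$

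**Lemma A.2.** *In the setting of Section 3.2, let $\sum_ip_i=k$ and $\sigma\ge3\sigma_0$. Then $\mathbb P(Z=2k+2r)\gtrsim1/\sigma$ for all integers $0\le r\le c_0\sigma/3$.*

*Proof.* Put $Z_i=\varepsilon_i+\varepsilon_i'$ and $\delta_i=4v_i$. By (3.1), $\delta_i\in[0,1]$. Since $\mathbb E(-1)^{Z_i}=1-\delta_i\ge0$, the variable $Z$ is even with probability at least $\frac12$. Let $R$ have the law of $Z/2$ conditioned on this event.

We first show that $R$ is a Bernoulli sum. Write $F_i(z)=\mathbb Ez^{Z_i}=\alpha_i+2v_iz+\beta_iz^2$, where $\alpha_i+\beta_i\ge\frac12$, and let $F=\prod_iF_i$. For $\operatorname{Re}z>0$,

$$|F_i(z)|^2-|F_i(-z)|^2=8v_i(\alpha_i+\beta_i|z|^2)\operatorname{Re}z .$$

So $|F_i(-z)|<|F_i(z)|$ if $v_i>0$, while $F_i(-z)=F_i(z)\ne0$ if $v_i=0$. It follows that $F(z)+F(-z)\neq0$ for $\operatorname{Re}z>0$. This even polynomial therefore has only purely imaginary zeros. It is a multiple of $\mathbb Ez^{2R}$, so (B1) applies to $R$.

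Next we estimate the mean and variance of $R$. With $\bar Z_i=Z_i-2p_i$,

$$\mathbb E[\bar Z_i(-1)^{Z_i}]=-\delta_i(1-2p_i),\qquad\mathbb E[\bar Z_i^2(-1)^{Z_i}]=\operatorname{Var}Z_i-\delta_i(1-2p_i)^2\ge-\delta_i .$$

Let $B$ be a Bernoulli sum with parameters $\delta_i$, and let $\bar Z=Z-2k$. Expanding and using independence gives

$$|\mathbb E[\bar Z(-1)^Z]|\le\mathbb P(B=1)\le1,\qquad\mathbb E[\bar Z^2(-1)^Z]\ge-\mathbb P(B=1)-2\,\mathbb P(B=2)\ge-2 .$$

By (3.1), $\operatorname{Var}Z=4\sigma^2-2\sum_iv_i$ lies in $[2\sigma^2,4\sigma^2]$. The indicator of the event that $Z$ is even equals $\frac12(1+(-1)^Z)$. Hence

$$|\mathbb ER-k|\le\tfrac12,\qquad\tfrac14(\sigma^2-1)\le\mathbb E(R-k)^2\le2\sigma^2 .$$

Since $\sigma\ge3$, this gives $\sigma^2/9\le\operatorname{Var}R\le2\sigma^2$. Now apply Lemma A.1(ii) to $R$ and use $\mathbb P(Z=2k+2r)\ge\frac12\mathbb P(R=k+r)$. $\square$

### A.2 The Cotlar–Stein lemma

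**Theorem A.3** ([15, Appendix C]; see also [5, 13]). *Finitely many bounded self-adjoint operators $A_j$ on a Hilbert space satisfy*

$$\Big\|\sum_jA_j\Big\|\le\max_j\sum_\ell\|A_jA_\ell\|^{1/2}.$$
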